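# Near-Optimal Debt Swapping under Worst-Case Shocks in Networks with Outside Creditors

Claude

*Autonomous unpublished manuscript*

## Abstract

Banks can reduce their exposure to shocks by swapping debt contracts. We ask how much an arbitrary sequence of swaps can achieve, and whether a good sequence can be found efficiently. We use the Eisenberg–Noe model with $m$ contracts of unit weight, and assume that every bank owes at least a fixed share of its liabilities to outside creditors. Each bank has a monotone, 1-Lipschitz utility for its worst-case assets when $0,1,\dots,K$ banks lose their funds.

For every fixed $\varepsilon>0$, we find in expected polynomial time a sequence of $O(m)$ swaps that brings the total utility within $\varepsilon m$ of the best network with the same balance sheets. This holds for arbitrary $K$ if the $K$ largest banks are party to at most a $1/\mathrm{polylog}(K)$ share of the contracts. It also holds for constant $K$ with no condition on bank sizes. In the first case, evaluating a *given* network to the same accuracy is intractable for small $\varepsilon$, unless SAT has randomized subexponential algorithms. The algorithms rest on a structural result: up to the additive error, the attainable shock functions are those predicted by a small system of credit ratings.

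## 1 Introduction

The damage that a financial shock does to a bank depends on who owes what to whom. Two systems in which all banks have the same balance sheets can react very differently to the same event. A basic question is therefore how safe a system can be made by rearranging its debts, without adding any capital.

Papp and Wattenhofer [17] proposed an elementary operation for this purpose. In a *debt swap*, two creditors exchange claims of equal weight. They measure the exposure of a bank by its *shock function*, which gives the assets that remain when the worst possible set of $k$ banks is hit. A swap can improve the shock functions of both creditors. However, they also identify three obstacles. Shock functions are NP-hard to compute, a swap can harm third parties, and a search for improving swaps can end in a local optimum.

Our goal is to solve the global problem: among all networks that swaps can reach, find a nearly optimal one. We allow every bank its own monotone, 1-Lipschitz utility for its shock function on $0,\dots,K$. We assume throughout that the $m$ contracts have unit weight, and that every bank owes at least a fixed share of its liabilities outside the network. The error is additive, and is an $\varepsilon$ fraction of the total interbank debt.

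We first give a polynomial-time approximation scheme for systems in which the $K$ largest banks are party to at most a $1/\mathrm{polylog}(K)$ share of the contracts. If the $n$ banks have comparable sizes, this allows shocks to $n/\mathrm{polylog}(n)$ banks. The starting point is the recursion of [17] for tree networks. In a general network it is too optimistic, since it ignores dependencies that several debtors have in common. We round its values to a small number of *ratings*. We then show that redistributing the contracts of each rating at random makes the optimistic prediction nearly true, although the shock is chosen after the redistribution and separately for every bank. The design problem thus reduces to a linear program over ratings.

We next remove the condition on bank sizes when $K$ is constant. This covers systems with a few dominant banks. In both settings, we can also find a nearly Pareto-optimal network in which the losses of individual banks, relative to the initial network, add up to at most $\varepsilon m$.

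Finally, we show that for large $K$ there is no such approximation scheme for evaluating a given network, unless SAT has randomized subexponential algorithms. In this sense it is easier to make a financial network nearly as safe as possible than to find out how safe it currently is.

## 2 Related Work

We use the clearing model of Eisenberg and Noe [8]. The assumption that banks owe a share of their liabilities to outsiders is common, and its role in limiting contagion was analyzed by Glasserman and Young [11].

The closest work is that of Papp and Wattenhofer [17], from which we take the swap operation, the worst-set shock model and the recursion for trees. Froese, Hoefer and Wilhelmi [9] study sequences of swaps without shocks, mainly for ranking-based payments. They decide reachability in polynomial time, and show that maximizing the assets of a bank or a group of banks is hard to approximate. This is consistent with our results, which have an additive error and assume outside creditors. There are also efficient algorithms for optimizing a claims trade between given banks [13, 14].

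Several works optimize a whole network under fixed balance sheets. Acemoglu et al. [1] compare topologies for identical banks. Diem et al. [7] minimize a first-order proxy for systemic risk by mixed-integer programming. Amini and Feinstein [3] show that such rerouting problems are NP-hard in general, and apply a genetic algorithm. We know of no earlier approximation scheme for heterogeneous banks under worst-case shocks. Computing the worst shock in a fixed network is studied in [6, 12, 17].

Our random redistribution is a multi-type version of the configuration model [5]. Amini et al. [2] analyze contagion in such random networks, with shocks that are not chosen by an adversary who sees the network. Our linear program and its rounding follow the usual pattern of configuration programs and Shapley–Folkman arguments [4, 15]. Discarding a range of medium sizes, as in Section 5, is a standard device from packing and scheduling. Our hardness result for evaluation is a short reduction from a theorem of Khot [16], with a gadget similar to the one in [17].

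## 3 Model and motivation

### 3.1 Financial networks

A *network* consists of a set $B$ of $n\ge4$ banks and $m$ debt contracts of weight 1. A contract $u\to v$ has a debtor $u$ and a creditor $v\ne u$. As in [9], parallel contracts are allowed. A debt of integer weight can thus be represented by unit contracts that are swapped separately. Our running times are polynomial in the total weight $m$.

Bank $v$ issues $d_v$ contracts and holds $c_v$ contracts. Its *size* is $c_v+d_v\ge1$, and $\Delta$ denotes the largest size. It has funds $e_v\ge0$ and total liabilities $l_v$, of which $l_v-d_v$ is owed to outside creditors and is never swapped. We call $(e_v,l_v,c_v,d_v)$ its *balance sheet*. All numbers are rational. We assume throughout that, for a fixed $\gamma\in(0,1)$,
$$d_v\le(1-\gamma)\,l_v\qquad\text{for all } v\in B.$$

Write $x^+=\max(x,0)$. A bank with assets $a$ has the recovery rate $h_v(a)=\min(1,a^+/l_v)$, where $h_v\equiv1$ if $l_v=0$. Our algorithms only use that $h_v$ is nondecreasing, takes values in $[0,1]$, and satisfies
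$$d_v\,\big(h_v(a)-h_v(a')\big)^+\le(1-\gamma)\,(a-a')^+.\tag{1}$$

### 3.2 Shocks and utilities

A *shock* is a set $S\subseteq B$ of banks that lose their funds. The resulting assets and recovery rates are the maximal solution of
$$a_v(S)=e_v\mathbf 1[v\notin S]+\sum_{u\to v}r_u(S),\qquad r_v(S)=h_v(a_v(S)),$$
where the sum has one term for each contract held by $v$. This solution exists and is nonincreasing in $S$, by Tarski's theorem. Given a limit $1\le K\le n$, the *shock function* of $v$ in a network $H$ is
$$f^H_v(k)=\min_{|S|\le k}a_v(S),\qquad k=0,\dots,K.$$

A *profile* $F$ consists of a function $F_v$ on $\{0,\dots,K\}$ for each bank. We compare profiles by
$$\operatorname{gap}(F,F')=\sum_v\max_k\big(F_v(k)-F'_v(k)\big)^+.$$
This is the total compensation that makes every bank as well off under $F'$ as under $F$, for every shock size. It satisfies the triangle inequality.

Each bank has a utility $U_v$ for shock functions, with rational values computable in polynomial time. We require it to be monotone and 1-Lipschitz, that is,
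$$U_v(g)-U_v(g')\le\max_k\big(g(k)-g'(k)\big)^+.$$
For example, $U_v(g)$ can be the expectation of $g(k)$ under the bank's own beliefs about $k$. It can also be minus the largest amount by which $g$ falls below a target function.

The *welfare* of a profile is $W(F)=\sum_vU_v(F_v)$, and we write $W(H)=W(f^H)$. Note that $W(F)-W(F')\le\operatorname{gap}(F,F')$.

### 3.3 Swapping and terminology

A *swap* replaces contracts $u_1\to v_1$ and $u_2\to v_2$ among four distinct banks by $u_1\to v_2$ and $u_2\to v_1$. It preserves all balance sheets. Given an initial network $G$, let $\mathrm{OPT}$ be the largest welfare of any network with the same balance sheets. By Lemma 9 below, these are exactly the networks reachable from $G$ by swaps.

We picture bank $v$ as having $c_v$ *slots*. An *arrangement* is a bijection from contracts to slots. It may contain *loops*, which are contracts held by their own debtor. All definitions above apply to arrangements as well.

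### 3.4 Motivation for ratings

Consider the following variant of an example from [17]. There are $p\ge2$ source banks, each with $e=l=4$ and two contracts. There are also $p$ creditors without funds, each holding both contracts of one source. Every creditor has the shock function $(2,0,0)$ for $k=0,1,2$.

Viewed in isolation, each contract pays $(1,0,0)$ in the worst case. If two such contracts had to be attacked separately, their holder would have the shock function $(2,1,0)$. This prediction is wrong for every creditor in the initial network. After a uniformly random redistribution of the contracts, it is wrong for fewer than one creditor in expectation. The total gain at $k=1$ is about $m/2$.

Thus the gains from swapping can be linear in $m$. In a general system, we must also decide which bank should hold contracts of which quality. This choice in turn determines the quality of the contracts that the bank issues.

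## 4 Optimal swapping for large shocks

Let $V$ be the total size of the $K$ largest banks. Logarithms have base 2.

**Theorem 1.** *For all $\varepsilon,\gamma\in(0,1)$ there are a constant $C$ and an algorithm with expected polynomial running time that does the following. Given $G$, $K$ and utilities as in Section 3 with*
$$V\le m/\log^C(K+2),$$
*it returns at most $4m$ swaps that turn $G$ into a network $G'$ with $W(G')\ge\mathrm{OPT}-\varepsilon m$.*

*If moreover $G$ has no parallel contracts and $\Delta^2\le m/\log^C(K+2)$, the swaps can be chosen so that they never create parallel contracts.*

The last statement covers the swap operation exactly as defined in [17].

We fix $\eta=1/\lceil62/(\varepsilon\gamma^2)\rceil$. After some basic properties, we define *plans*, which describe a network only through ratings. We show that every network is nearly dominated by a plan, and that plans can nearly be realized. It then remains to find a good plan.

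### 4.1 Properties of financial systems

**Lemma 2 (Propagation).** *In any arrangement, if $d_vx_v\le b_v+(1-\gamma)\sum_{u\to v}x_u$ for all $v$, then*
$$\sum_v\sum_{u\to v}x_u=\sum_vd_vx_v\le\frac1\gamma\sum_vb_v.$$

*Proof.* The equality counts each contract once. The inequality follows by summing the assumption over $v$. ∎

**Lemma 3 (Stability).** *If two arrangements $H,H'$ have different debtors in at most $D$ slots, then $\operatorname{gap}(f^H,f^{H'})\le D/\gamma$.*

*Proof.* Let $D_v$ count these slots at $v$, and let $x_v=\max_S(r^H_v(S)-r^{H'}_v(S))^+$. For every $S$,
$$a^H_v(S)-a^{H'}_v(S)\le D_v+\sum_{u\to v}x_u,$$
where the sum is taken in $H$. The same bound holds for $f^H_v(k)-f^{H'}_v(k)$. By (1), Lemma 2 applies with $b_v=(1-\gamma)D_v$. Hence the gap is at most $D+(1-\gamma)D/\gamma=D/\gamma$. ∎

For a given arrangement, let $g_v(k)=h_v(f_v(k))=\min_{|S|\le k}r_v(S)$ be the worst-case recovery rate of $v$. A single $g_v$ can drop abruptly. On average, however, these functions change slowly on a logarithmic scale.

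**Lemma 4 (Smoothness).** *There are numbers $J_v\ge0$ with $\sum_vd_vJ_v\le m/\gamma$ such that $g_v(k)-g_v(k')\le(1-k/k')J_v$ whenever $k<k'$.*

*Proof.* For a bank $w$, let $x^w_v=\max_S\big(r_v(S)-r_v(S\cup\{w\})\big)$. For $v\ne w$, inequality (1) gives $d_vx^w_v\le(1-\gamma)\sum_{u\to v}x^w_u$. Also $d_wx^w_w\le d_w$. By Lemma 2, $\sum_vd_vx^w_v\le d_w/\gamma$. We set $J_v=\sum_wx_v^w$.

Let $S$ attain $g_v(k')$. If $|S|\le k$, there is nothing to prove. Otherwise, remove from $S$ the $|S|-k$ banks $w$ with the smallest $x^w_v$. This raises $r_v$ by at most $(1-k/|S|)J_v\le(1-k/k')J_v$. ∎

Let $z$ be a multiset of nonincreasing functions $t_1,\dots,t_c:\{0,\dots,K\}\to[0,1]$. With minima over nonnegative integers, define
$$I_z(k)=\min\Big\{\sum_it_i(k_i):\ \sum_ik_i\le k\Big\},$$
$$A_{v,z}(k)=\min\big\{(1-k_0)e_v+I_z(k-k_0):\ k_0\le\min(1,k)\big\}.$$
This is the tree recursion of [17], and it can be evaluated by dynamic programming. It gives the worst-case assets of $v$ if each of its contracts must be attacked with a separate part of the shock.

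**Lemma 5 (Tree bound).** *In any arrangement, $f_v\le A_{v,z}$ for the multiset $z=(g_u)_{u\to v}$.*

*Proof.* Let $u_i$ be the debtor of the $i$-th contract of $v$. Given $k_0,k_1,\dots$, choose shocks $S_i$ with $|S_i|\le k_i$ and $r_{u_i}(S_i)=g_{u_i}(k_i)$. Take their union, and add $v$ if $k_0=1$. This shock has size at most $k_0+\sum_ik_i$. By monotonicity, it leaves $v$ with at most $(1-k_0)e_v+\sum_ig_{u_i}(k_i)$. ∎

### 4.2 From networks to plans

Let $\Gamma$ consist of $0$, $K$ and the numbers $\lfloor(1+\eta)^j\rfloor\le K$ for $j\ge0$. Let $\bar k$ be the smallest element of $\Gamma$ that is at least $k$. Then $k\le\bar k\le(1+\eta)k$.

**Definition (Rating).** A *rating* is a nonincreasing function $t:\{0,\dots,K\}\to\{0,\eta,2\eta,\dots,1\}$ with $t(k)=t(\bar k)$ for all $k$. A *portfolio* is a multiset of ratings.

A rating is determined by how many points of $\Gamma$ reach each of the $1/\eta$ positive levels. Hence the number $N$ of ratings is at most $(|\Gamma|+1)^{1/\eta}$. Since $|\Gamma|=O(\eta^{-1}\log(K+2))$, we can choose $C$ such that $N^2/\eta^3\le\log^C(K+2)$ for all $K\ge1$. The assumption of Theorem 1 then gives
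$$N^2V\le\eta^3m.\tag{2}$$

**Definition (Plan).** An *offer* of bank $v$ is a pair $(z,t)$ of a portfolio of size $c_v$ and a rating with $t\le h_v\circ A_{v,z}$. A *plan* $P$ selects an offer $(z_v,t_v)$ for every bank. Its *promise* is the profile $A^P_v=A_{v,z_v}$.

A plan labels the contracts issued by $v$ with $t_v$, and the slots of $v$ with the members of $z_v$. Its *imbalance* is
$$D=\sum_t\big(\#\text{slots labelled }t-\#\text{contracts labelled }t\big)^+.$$
The plan is *balanced* if $D=0$.

**Lemma 6.** *For every network $H$ there is a balanced plan $P$ such that*
$$\operatorname{gap}(f^H,A^P)\le3\eta m/\gamma^2\qquad\text{and}\qquad t_v(k)\le h_v\big(A^P_v(k)-\eta c_v\big)\ \text{ for all }v,k.$$
*It can be computed from $H$ in time polynomial in $N$ and the input size.*

*Proof.* Given ratings $(t_u)_{u\in B}$, let $z_v=(t_u)_{u\to v}$, and update
$$t_v(k)\leftarrow\eta\,\Big\lfloor\tfrac1\eta\,h_v\big(A_{v,z_v}(\bar k)-\eta c_v\big)\Big\rfloor.$$
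This is a monotone map on tuples of ratings. Starting with $t_v\equiv1$, it reaches a fixed point within $nN$ rounds. The fixed point is a balanced plan and has the second property.

Let $x_v=\max_k(g_v(k)-t_v(k))^+$ and $y_v=\sum_{u\to v}x_u$. Lemma 5 gives $f_v\le A^P_v+y_v$, so the gap is at most $\sum_vy_v$. By Lemma 4 and the update rule,
$$g_v(k)\le h_v\big(A^P_v(\bar k)+y_v\big)+\eta J_v,\qquad t_v(k)\ge h_v\big(A^P_v(\bar k)-\eta c_v\big)-\eta.$$
With (1), this yields $d_vx_v\le\eta d_v(1+J_v)+\eta c_v+(1-\gamma)y_v$. Lemma 2 now gives $\sum_vy_v\le(2\eta m+\eta m/\gamma)/\gamma\le3\eta m/\gamma^2$. ∎

### 4.3 From plans to networks

The *random pairing* of a plan is the following arrangement. For each label $t$, let $m_t$ be the smaller of the numbers of contracts and of slots with this label. Fix $m_t$ of each, call them *regular*, and match them uniformly at random, independently for different labels. Match the $D$ *leftover* contracts to the $D$ leftover slots in any fixed way.

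The next lemma is the main step of the proof.

**Lemma 7.** *Let $P$ be a plan with imbalance $D$. Suppose that any set of at most $K$ banks with nonzero ratings issues at most $M$ contracts, where $M\ge1$, and put $R=(M+D)/\gamma$. From the random pairing $H$ one can compute in polynomial time a number $\operatorname{err}(H)\ge\operatorname{gap}(A^P,f^H)$ with*
$$\mathbb E[\operatorname{err}(H)]\le\frac{4\eta m}{\gamma}+\frac{7NR}{\gamma\eta^2}.$$

Common dependencies cannot be avoided altogether, since a bank may depend on the whole system within a few steps. Instead, we select a tree of important debtors for each bank. We show that the remaining dependencies are either rare, or spread too thinly for a shock of size $K$ to exploit.

*Proof.* Write $t_\sigma$ for the label of a slot $\sigma$, and $u(\sigma)$ for the debtor of the contract in it.

*Step 1: a shock does limited damage in total.* For a shock $S$ with $|S|\le K$, define
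$$\xi_\sigma=\big(t_\sigma(0)-r_{u(\sigma)}(S)\big)^+,\qquad\zeta_u=\big(t_u(0)-r_u(S)\big)^+.$$
These numbers lie in $[0,1]$, and $\xi_\sigma=\zeta_{u(\sigma)}$ for regular slots. Hence $\sum_\sigma\xi_\sigma\le D+\sum_ud_u\zeta_u$.

For $u\notin S$, the definition of an offer and (1) give $d_u\zeta_u\le(1-\gamma)\sum_{\sigma\text{ at }u}\xi_\sigma$. The banks in $S$ contribute at most $M$ to $\sum_ud_u\zeta_u$. Hence $\sum_ud_u\zeta_u\le M+(1-\gamma)\sum_\sigma\xi_\sigma$. Together, the two inequalities imply
$$\sum_\sigma\xi_\sigma\le R,\qquad\sum_ud_u\zeta_u\le R.\tag{3}$$

*Step 2: a tree for each bank.* If $c_v=0$, then $A^P_v=f_v$ and we set $\operatorname{err}_v=0$. Now fix $v$ with $c_v\ge1$, and let
$$s=\lceil R/\eta^2\rceil,\qquad\tau=c_v/(\eta s).$$
We grow a tree with root $v$ by a procedure that does not depend on the shock. Every bank has a *load*, initially $s\tau$ for $v$ and $0$ for the others. A bank $u$ is *busy* if its load is at least $\tau d_u$. At the start, the slots of $v$ are *opened* with weight $\omega=1$.

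We make $s$ steps, or stop earlier if all opened slots have been examined. Each step takes an opened, unexamined slot $\sigma$ of largest weight, breaking ties in a fixed order. If examining $\sigma$ would raise the total weight of examined slots above $s\tau$, we *give up* on $v$. Otherwise we examine it by looking at $u=u(\sigma)$.

- If $\sigma$ is a leftover slot or $u$ is busy, then $\sigma$ is a *collision*.
- Otherwise, if $\omega(\sigma)<\tau d_u$, then $\sigma$ is *light*. We add $\omega(\sigma)$ to the load of $u$.
- Otherwise $\sigma$ is a *tree slot*. We add $\omega(\sigma)$ to the load of $u$, attach $u$ to the tree through $\sigma$, and open the slots of $u$ with weight $(1-\gamma)\omega(\sigma)/d_u$.

The procedure has four properties.

(a) No bank enters the tree twice, so no slot is opened twice. Indeed, an attached bank is busy from then on. If the root is not busy, then $\tau d_v>s\tau\ge1\ge\omega(\sigma)$, so it cannot be attached either.

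(b) The loads add up to at most $2s\tau$. Hence the busy banks issue at most $2s$ contracts.

(c) The light slots with debtor $u$ have total weight at most $2\tau d_u$. Each has weight below $\tau d_u$, and is added while the load of $u$ is below $\tau d_u$.

(d) If we do not give up, every opened slot that remains unexamined has weight at most $\tau$. Indeed, if there is such a slot, then $s$ slots of at least its weight were examined, and their total weight is at most $s\tau$.

*Step 3: the tree controls every shock.* Suppose that we did not give up on $v$, and fix $S$ with $|S|\le k\le K$. For a tree slot $\sigma$, let $k_\sigma$ be the number of banks of $S$ in the subtree attached through $\sigma$. Call the other opened slots *leaves*, and set $k_\sigma=0$ for them. Let
$$\delta_\sigma=\big(t_\sigma(k_\sigma)-r_{u(\sigma)}(S)\big)^+.$$
For a leaf, $\delta_\sigma=\xi_\sigma$.

For a tree slot $\sigma$ with debtor $u$, we have $t_\sigma=t_u$ and $k_\sigma=\mathbf 1[u\in S]+\sum_{\sigma'\text{ at }u}k_{\sigma'}$. Therefore
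$$A^P_u(k_\sigma)\le e_u\mathbf 1[u\notin S]+\sum_{\sigma'\text{ at }u}t_{\sigma'}(k_{\sigma'})\le a_u(S)+\sum_{\sigma'\text{ at }u}\delta_{\sigma'}.\tag{4}$$
Since $t_u\le h_u\circ A^P_u$, inequality (1) gives $\omega(\sigma)\delta_\sigma\le\sum_{\sigma'\text{ at }u}\omega(\sigma')\delta_{\sigma'}$.

By (a), the whole tree contains at most $k$ banks of $S$. So (4) also holds for the root, with $k$ in place of $k_\sigma$. Expanding down the tree, we get
$$A^P_v(k)-a_v(S)\le\sum_{\text{leaves }\sigma}\omega(\sigma)\,\xi_\sigma.$$
The light slots contribute at most $2\tau R$, by (c) and (3). The unexamined slots contribute at most $\tau R$, by (a), (d) and (3). Moreover, $3\tau R\le3\eta c_v$. Thus $A^P_v-f_v\le\operatorname{err}_v$, where
$$\operatorname{err}_v=3\eta c_v+\text{total weight of the collisions}.$$

If we gave up on $v$, we set $\operatorname{err}_v=c_v$. This is also an upper bound, since $A^P_v(k)$ and $f_v(k)$ both lie in $[e_v,e_v+c_v]$ for $k=0$, and in $[0,c_v]$ for $k\ge1$. We put $\operatorname{err}(H)=\sum_v\operatorname{err}_v$.

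*Step 4: the expected error.* Let $\omega_v(\sigma)$ be the weight of $\sigma$ in the procedure for $v$, and let it be $0$ if $\sigma$ is not opened. If a slot $\sigma$ of bank $u_0$ is opened, then the tree contains a path of contracts $u_0\to\dots\to u_j=v$, and $\omega_v(\sigma)=\prod_{i<j}(1-\gamma)/d_{u_i}$. Over all paths of $j$ contracts from $u_0$, these products add up to at most $(1-\gamma)^j$. Hence, in every outcome of the pairing,
$$\sum_v\omega_v(\sigma)\le1/\gamma\qquad\text{for every slot }\sigma.\tag{5}$$

If we give up on $v$, then $\sum_\sigma\omega_v(\sigma)>c_v/\eta$. By (5), such banks contribute at most $\eta m/\gamma$ in total.

For the collisions, fix $v$ and condition on the contracts seen so far. This determines the next slot $\sigma$, its weight, and the busy banks. If $\sigma$ is regular with label $t$, its contract is uniform among the unseen regular contracts with that label. By (b), it is a collision with probability at most $\pi_\sigma=3s/m_t$. Indeed, this is trivial for $m_t\le3s$, and otherwise $2s/(m_t-s)\le3s/m_t$. Set $\pi_\sigma=1$ for leftover slots. By (5), the expected weight of all collisions is at most
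$$\mathbb E\Big[\sum_v\sum_\sigma\omega_v(\sigma)\pi_\sigma\Big]\le\frac1\gamma\sum_\sigma\pi_\sigma\le\frac{3sN+D}{\gamma}\le\frac{7NR}{\gamma\eta^2}.$$
The last step uses $s\le2R/\eta^2$ and $D\le R$. Adding $3\eta m$ and $\eta m/\gamma$ proves the lemma. ∎

Some bound on the volume of a shock is necessary here. Suppose that $K$ solvent sources issue all contracts, and every creditor holds $2K$ contracts and has no funds. A plan can promise each creditor $K$ at shock size $K$, but the true value is $0$ in every network.

### 4.4 Finding the best plan

A large bank has too many portfolios to enumerate. Call a portfolio *simple* if it contains at most $10/\eta^2$ distinct ratings. We identify a portfolio with its vector of multiplicities.

**Lemma 8.** *Every portfolio $z$ of size $c$ is a convex combination of simple portfolios $z'$ of size $c$ with $I_{z'}\ge I_z-\eta c$.*

We also need to turn an arrangement into a sequence of legal swaps.

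**Lemma 9.** *Let $H$ be an arrangement with the balance sheets of the network $G$. The following swap sequences can be found in polynomial time.*

1. *If $H$ has $L$ loops, at most $4m$ swaps lead from $G$ to a network that differs from $H$ in at most $2L$ slots.*
2. *Suppose that $G$ has no parallel contracts, and that deleting $L$ contracts from $H$ leaves neither loops nor parallel contracts. Then at most $2m$ swaps, none of which creates parallel contracts, lead to a network that differs from $H$ in at most $L+8\Delta^2$ slots.*

These two lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* Introduce a variable $x_{v,z,t}\ge0$ for every offer $(z,t)$ of $v$ with a simple portfolio. Since $N\le m$ by (2), there are $m^{O(1/\eta^2)}$ variables. Writing $z_{t'}$ for the multiplicity of $t'$ in $z$, consider the linear program
$$\begin{aligned}
\text{maximize}\quad&\sum_{v,z,t}x_{v,z,t}\,U_v(A_{v,z})\\
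\text{subject to}\quad&\sum_{z,t}x_{v,z,t}=1&&\text{for every bank }v,\\
&\sum_{v,z,t}x_{v,z,t}\,\big(z_{t'}-d_v\mathbf 1[t=t']\big)=0&&\text{for every rating }t'.
\end{aligned}\tag{6}$$

Apply Lemma 6 to an optimal network, and decompose each portfolio $z_v$ by Lemma 8. Each resulting $z'$ has $A_{v,z'}\ge A_{v,z_v}-\eta c_v$. By the second property in Lemma 6, $(z',t_v)$ is therefore an offer. The coefficients of the decompositions form a feasible solution of (6), with value at least $\mathrm{OPT}-4\eta m/\gamma^2$.

The algorithm computes a basic optimal solution of (6). It has at most $n+N$ positive variables, so at most $N$ banks use more than one offer. Each bank selects the offer of highest utility among those that it uses. This changes the labels of at most $N$ banks, and gives a plan $P$ with
$$W(A^P)\ge\mathrm{OPT}-4\eta m/\gamma^2,\qquad D\le N\Delta.$$

Next, draw the random pairing $H$ of $P$. Lemma 7 applies with $M=V$ and $R\le2NV/\gamma$. By (2), we get $\mathbb E[\operatorname{err}(H)]\le18\eta m/\gamma^2$.

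A regular contract with label $t$ and debtor $v$ becomes a loop with probability at most $c_v/m_t$. So the expected number of loops is at most $D+N\Delta\le2N\Delta$. Let $G'$ be the network from Lemma 9(1), and let $D'$ be the number of slots in which it differs from $H$. Then $\mathbb E[D']\le4N\Delta\le4\eta m$.

To avoid parallel contracts, use Lemma 9(2) instead. For each label $t$, at most $m_t\Delta/2$ pairs of regular contracts have a common debtor. Each pair gets a common creditor with probability at most $2\Delta/m_t$. Thus we can take $L$ with $\mathbb E[L]\le D+N\Delta+N\Delta^2\le3N\Delta^2$. The additional assumption of the theorem gives $\mathbb E[D']\le11N\Delta^2\le11\eta m$.

In both cases, Lemma 3 gives
$$\operatorname{gap}(A^P,f^{G'})\le\operatorname{err}(H)+D'/\gamma.$$
The right side is computable, and its expectation is at most $29\eta m/\gamma^2$. We repeat the pairing until it is at most $58\eta m/\gamma^2$, which takes at most two attempts in expectation. Then $W(G')\ge\mathrm{OPT}-62\eta m/\gamma^2\ge\mathrm{OPT}-\varepsilon m$. ∎

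## 5 Limited shocks and large banks

A bank that issues a constant share of all contracts can be a common dependency of the whole system, whatever swaps we make. When $K$ is constant, as in the limited worst-set model of [17] with a fixed limit, we can handle such banks by making the ratings conditional on their fate.

**Theorem 10.** *Fix $\varepsilon,\gamma\in(0,1)$ and $K$. For every network and all utilities as in Section 3, one can find in expected polynomial time at most $4m$ swaps that lead to welfare at least $\mathrm{OPT}-\varepsilon m$.*

*Proof.* The number $N$ of ratings is now constant. Define $\theta_0=1$ and
$$N_j=(2/\theta_j+1)\,N^{2^{2/\theta_j}},\qquad\theta_{j+1}=\eta^3/(KN_j).$$
The sizes of all banks add up to $2m$. So for some $j<2/\eta$, the banks with size in $(\theta_{j+1}m,\theta_jm]$ have total size at most $\eta m$. Call these banks *medium*, the larger ones *core*, and the others *small*. There are at most $2/\theta_j$ core banks. We may assume $\theta_{j+1}m\ge1$, since otherwise $m$ is bounded and we can try all networks.

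*Conditional ratings.* A *scenario* is a set $X$ of core banks. Let $f^X_v(k)$ be the minimum of $a_v(X\cup S)$ over all sets $S$ of at most $k$ non-core banks. Then
$$f_v(k)=\min_{|X|\le k}f_v^X(k-|X|).$$
Define $A^X_{v,z}=A_{v,z}$ for a non-core bank, and $A^X_{v,z}=e_v\mathbf 1[v\notin X]+I_z$ for a core bank.

A label now consists of a rating $t^X$ for each scenario, together with a tag. The tag of a contract is the name of its debtor if that is a core bank, and is blank otherwise. There are at most $N_j$ labels. A portfolio $z$ of labels gives a portfolio $z^X$ of ratings in each scenario. An offer must satisfy $t^X\le h_v\circ A^X_{v,z^X}$ for all $X$, and its promise is $\min_{|X|\le k}A^X_{v,z^X}(k-|X|)$. We also require that medium banks have the rating $0$ in every scenario, and that no slot of a core bank carries its own tag.

*From networks to plans.* Lemmas 4 and 5 hold in each scenario with the same proofs. The numbers $J_v$ do not depend on the scenario, since they were defined by a maximum over all shocks. Take an optimal network, and run the iteration of Lemma 6 in each scenario, keeping the ratings of medium banks at $0$. This gives a balanced plan. The condition on tags holds because the network has no loops.

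In the analysis of Lemma 6, let $x_v$ be the maximum over both $X$ and $k$. The inequality for $d_vx_v$ is unchanged for banks that are not medium. For medium banks we use $d_vx_v\le d_v$, which adds $\eta m/\gamma$ to the bound. Hence some balanced plan promises welfare at least $\mathrm{OPT}-4\eta m/\gamma^2$.

We find the best balanced plan exactly by dynamic programming over the banks. The state records, for each label, the number of slots minus the number of contracts so far. There are at most $(2m+1)^{N_j}$ states, and polynomially many offers per bank.

*From plans to networks.* Draw the random pairing according to the new labels. Steps 2 and 4 of Lemma 7 depend only on the pairing and on $R$. For a shock $X\cup S$, Steps 1 and 3 apply to the ratings $t^X$. Here the banks of $X$ are treated as banks without funds, and only $S$ counts as the shock. The members of $S$ with nonzero rating are small, so we can take $M=K\theta_{j+1}m$ and $D=0$ in every scenario.

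Consequently, the same number $\operatorname{err}_v$ bounds the error of $v$ in all scenarios. It therefore bounds the difference between its promise and $f_v$. With $N_j$ labels, we get
$$\mathbb E[\operatorname{err}(H)]\le\frac{4\eta m}{\gamma}+\frac{7N_jK\theta_{j+1}m}{\gamma^2\eta^2}\le\frac{11\eta m}{\gamma^2}.$$

Core banks have no loops, and medium banks have at most $\eta m$. Small banks have at most $N_j\theta_{j+1}m\le\eta m$ loops in expectation. By Lemmas 9(1) and 3, passing to a reachable network adds at most $4\eta m/\gamma$ to the expected error bound. Repeating the pairing as before, we obtain welfare at least $\mathrm{OPT}-34\eta m/\gamma^2$. ∎

The exponent of the running time is polynomial in $1/(\varepsilon\gamma)$ in Theorem 1, but it is a tower function in Theorem 10.

## 6 Effect on individual banks

A network of high welfare may be worse than the initial one for some banks. We can keep these losses small in total, even when the initial shock functions are hard to compute.

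**Corollary 11.** *Under the assumptions of Theorem 1 (with a larger constant $C$) or of Theorem 10, one can find in expected polynomial time at most $4m$ swaps that lead to a network $G'$ with the following properties.*

1. *$\operatorname{gap}(f^G,f^{G'})\le\varepsilon m$.*
2. *Every network $H$ with the same balance sheets and with $f^H_v\ge f_v^{G'}$ for all $v$ satisfies $W(H)\le W(G')+\varepsilon m$.*

*Proof.* Let $\varepsilon'=\varepsilon^2/8$. We first compute a profile $Q$ such that $\operatorname{gap}(f^G,Q)\le\varepsilon'm$, and $\operatorname{gap}(Q,f^{H_0})\le\varepsilon'm$ for some network $H_0$. For constant $K$, take $Q=f^G$ and $H_0=G$. Otherwise, let $Q$ be the promise of the plan that Lemma 6 computes from $G$, with $\eta$ chosen for accuracy $\varepsilon'$. The pairing argument in the proof of Theorem 1 provides $H_0$.

With $\lambda=\varepsilon/4$, run the algorithm with accuracy $\varepsilon'$ on the utilities
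$$U'_v(g)=\lambda U_v(g)-(1-\lambda)\max_k\big(Q_v(k)-g(k)\big)^+.$$
These are monotone and 1-Lipschitz.

Each $f_v(k)$ varies by at most $c_v$ between networks, so $W(G')-W(H_0)\le m$. Comparing the output $G'$ with $H_0$ gives
$$(1-\lambda)\operatorname{gap}(Q,f^{G'})\le\lambda m+2\varepsilon'm.$$
Hence $\operatorname{gap}(Q,f^{G'})\le2\varepsilon m/3$, and the first claim follows from the triangle inequality.

A network $H$ as in the second claim has $\operatorname{gap}(Q,f^H)\le\operatorname{gap}(Q,f^{G'})$. So $\lambda(W(H)-W(G'))\le\varepsilon'm$, which proves the claim. ∎

The plan of Theorem 1 is also supported by prices. Let $p_t$ be the optimal dual variable for the constraint of rating $t$ in (6). By complementary slackness, the offer selected for $v$ maximizes
$$U_v(A_{v,z})+d_v\,p_t-\sum_{t'}z_{t'}\,p_{t'}$$
among all its offers $(z,t)$ with simple portfolios. That is, each bank pays for the ratings that it holds, and is paid for the rating that it provides to its creditors. This is similar in spirit to a tax on systemic risk [18], with one price for each rating.

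## 7 Complexity analysis

The algorithm of Theorem 1 never evaluates a shock function. We now show that it could not afford to. We use the following consequence of Khot's quasi-random PCP [16].

> For every $\delta>0$ there are an integer $b$, constants $\alpha>\beta$, and a randomized reduction that runs in time $2^{O(\nu^\delta)}$ on SAT instances of size $\nu$ and outputs a $b$-uniform hypergraph, possibly with repeated edges. With high probability, if the instance is satisfiable, then some half of the vertices contains at least an $\alpha$ fraction of the edges. If it is not, then every half contains at most a $\beta$ fraction.

**Theorem 12.** *Suppose that, for some $\delta>0$, SAT has no randomized algorithm with running time $2^{O(\nu^\delta)}$. Then there is an $\varepsilon>0$ such that no randomized polynomial-time algorithm approximates $\sum_vf^G_v(K)$ within $\varepsilon m$. This holds even for $\gamma=1/2$ and $V\le\sqrt m$.*

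*Proof.* Take the hypergraph for this $\delta$, with $2K$ vertices and $p$ edges. We may assume $K\ge b$, since smaller instances can be solved directly. Create a bank for each non-isolated vertex, a bank for each edge, and a collector.

A vertex bank $u$ issues two contracts to each incident edge bank, and has $e_u=l_u=2d_u$. An edge bank has no funds, has liabilities $2$, and issues one contract to the collector. The collector has no funds and no liabilities. This network has $m_0=(2b+1)p$ contracts.

An edge bank pays in full unless all its vertex banks are hit, in which case it pays nothing. Let $\phi$ be the largest fraction of edges contained in a set of $K$ vertices. Then $f(K)=(1-\phi)p$ for the collector, and $f(K)=0$ for all other banks.

Let $G$ consist of $K^2m_0$ disjoint copies of this network. Then $V\le Km_0=\sqrt m$, and
$$\sum_vf^G_v(K)=\frac{1-\phi}{2b+1}\,m.$$
An approximation with $\varepsilon=(\alpha-\beta)/(3(2b+1))$ distinguishes $\phi\ge\alpha$ from $\phi\le\beta$. It would decide SAT in randomized time $2^{O(\nu^\delta)}$. ∎

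For large $m$, these instances satisfy the condition on $V$ in Theorem 1, and the quantity in question is the welfare for $U_v(g)=g(K)$. So we can nearly optimize this welfare over all rearrangements of $G$, but we cannot estimate it for $G$ itself.

Some error in the optimization is also unavoidable.

**Theorem 13.** *Unless P = NP, no deterministic algorithm approximates $\mathrm{OPT}$ within $\varepsilon m$ in time polynomial in the input size and $1/\varepsilon$, even for $K=1$ and $\gamma=1/2$.*

*Proof.* Take a 3-Partition instance with polynomially bounded integers $w_1,\dots,w_{3p}\in(T/4,T/2)$ of sum $pT$ [10]. For each $w_i$, create a source with one contract, liabilities $2$, funds $2w_i/T$ and utility $0$. Without a shock, its contract pays $w_i/T$. Add $p$ banks with three slots each, no funds, no liabilities, and utility $\min(g(0),1)$. If a partition exists, then $\mathrm{OPT}=p$. Otherwise $\mathrm{OPT}\le p-1/T$. An accuracy of $\varepsilon=1/(3mT)$ separates the two cases. ∎

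## 8 Conclusion

For unit contracts and a fixed share of outside debt, the best network reachable by swaps can be approximated in polynomial time, provided that the shock limit is constant or that the shocked banks form a small part of the system. Common dependencies make shock functions hard to compute, but they never help a bank. Apart from those caused by very large banks, a random redistribution removes almost all of their effect.

The results also say something about networks without outside creditors. Suppose that a guarantor covers a $\gamma$ share of the shortfall on every contract, so that $h_v(a)=\gamma+(1-\gamma)\min(1,a^+/l_v)$. Then (1) holds even if $l_v=d_v$, and the guarantee can only raise shock functions. So our algorithms find a network whose welfare with the guarantee is at least the optimum without it, minus $\varepsilon m$.

Several questions remain open. We do not know whether there is an approximation scheme with neither outside creditors nor a guarantor, or for shocks that hit a constant fraction of all banks. Our error bound is a total over the banks, so a few of them may fare much worse than promised. Finally, our guarantees concern the end of the swap sequence, and the individual swaps need not benefit the banks that execute them.

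## Appendix A: Simple portfolios

*Proof of Lemma 8.* If $c\le10/\eta^2$, then $z$ is already simple. So assume $c>10/\eta^2$.

For $j=0,\dots,2/\eta$, take the largest $k\le K$ with $I_z(k)\ge j\eta c/2$, if there is one. Call these values *checkpoints*, and let $q\le2/\eta+1$ be their number. For every $k$ there is a checkpoint $\kappa\ge k$ with $I_z(\kappa)\ge I_z(k)-\eta c/2$.

Fix a checkpoint $\kappa$. Relax the problem defining $I_z(\kappa)$ by letting each $k_i$ be random, subject to $\sum_i\mathbb E[k_i]\le\kappa$. This linear program has $c+1$ constraints, so a basic optimal solution randomizes at most one $k_i$. Setting that $k_i$ to $0$ preserves feasibility and costs at most 1. Thus the relaxation has value at least $I_z(\kappa)-1$.

By duality, there is a $\lambda\ge0$ such that the affine function
$$\ell_\kappa(y)=\sum_ty_t\,\min_k\big(t(k)+\lambda k\big)-\lambda\kappa$$
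satisfies $\ell_\kappa(z)\ge I_z(\kappa)-1$. Directly from the definition, $I_y(\kappa)\ge\ell_\kappa(y)$ for every portfolio $y$. The coefficients of the $y_t$ lie in $[0,1]$.

Consider the polytope of all $y\ge0$ with $\sum_ty_t=c$ and $\ell_\kappa(y)=\ell_\kappa(z)$ for every checkpoint. It contains $z$, and its vertices have at most $q+1$ nonzero coordinates. Each vertex $y$ is a convex combination of integer vectors $z'$ with sum $c$ and $\lfloor y_t\rfloor\le z'_t\le\lceil y_t\rceil$, because these constraints define an integral polytope. Hence $z$ is a convex combination of such vectors $z'$, and they are simple portfolios.

Rounding changes each $\ell_\kappa$ by at most $q+1$. For any $k$ and its checkpoint $\kappa$, we obtain
$$I_{z'}(k)\ge I_{z'}(\kappa)\ge\ell_\kappa(z')\ge I_z(\kappa)-(q+2)\ge I_z(k)-\eta c,$$
since $q+2\le5/\eta\le\eta c/2$. ∎

## Appendix B: Executing the swaps

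*Proof of Lemma 9(1).* We first remove the loops of $H$. Since $G$ has no loops, $c_v+d_v\le m$ for all $v$. So if $H$ has a loop at $v$, some contract of $H$ does not involve $v$. Exchanging the slots of these two contracts removes the loop and creates no new one. After changing at most $2L$ slots, we may assume that $H$ is a network.

It remains to reach $H$ exactly. Reachability is studied in general in [9], and we give a direct argument for our setting. Comparing multiplicities, call a contract *surplus* if the current network has it in excess of $H$, and *missing* in the opposite case. Every bank issues equally many surplus and missing contracts, and it also holds equally many. We show that at most four swaps reduce the number of surplus contracts.

Take a missing contract $x\to z$, and surplus contracts $x\to y$ and $y'\to z$. If $y\ne y'$, the four banks are distinct, and swapping the two surplus contracts makes progress. So let $y'=y$. There are then a missing contract $y\to w$ with $w\ne z$, and a surplus contract $z'\to w$. If $z'\ne z$, swapping $y\to z$ with $z'\to w$ makes progress.

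We are left with surplus contracts $x\to y\to z\to w$ and missing contracts $x\to z$ and $y\to w$. It suffices to replace these three surplus contracts by $x\to z$, $y\to w$ and $z\to y$. If $w\ne x$, swap $x\to y$ with $z\to w$, and then swap $x\to w$ with $y\to z$.

If $w=x$, we must reverse the triangle $x\to y\to z\to x$. As $n\ge4$, some contract involves a bank $p$ outside the triangle. Swaps are symmetric under reversing all contracts, so assume that this contract is $p\to q$. Rotate the names in the triangle so that $q\notin\{y,z\}$. Now swap the contract of $p$ in turn with the triangle contracts issued by $z$, $y$, $x$ and again $z$, omitting the first swap if $q=x$. Every swap involves four distinct banks. In the end the triangle is reversed and $p\to q$ is restored. ∎

*Proof of Lemma 9(2).* Let $E$ be the set of $m-L$ contracts of $H$ that remain after the deletion. Call a contract of the current network *wrong* if it is not in $E$. Suppose that some $u\to v$ of $E$ is absent and that more than $8\Delta^2$ contracts are wrong.

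By counting the contracts of $u$ and of $v$, there are wrong contracts $u\to x$ and $y\to v$, where $y\ne u$. At most $4(\Delta+1)\Delta\le8\Delta^2$ contracts involve one of $u,v,x,y$ or one of their neighbors. So some wrong contract $p\to q$ involves none of these banks.

Swap $u\to x$ with $p\to q$, and then swap the new contract $u\to q$ with $y\to v$. Both swaps involve four distinct banks and create no parallel contract. They create $u\to v$ and remove no contract of $E$ that was present before.

After at most $m$ such rounds, either all of $E$ is present or at most $8\Delta^2$ contracts are wrong. In both cases, the network differs from $H$ in at most $L+8\Delta^2$ slots. ∎
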